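# Learning a Bisimulation under Exogenous Noise: From an Open-Loop Metric to a Super-Quasi-Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation is a standard objective for learning state representations that ignore distractors in reinforcement learning (RL). The exogenous block MDP (Ex-BMDP) models such distractors by observing a small controllable state together with an arbitrary uncontrolled process. Given a class $\Phi$ of candidate abstractions that contains a bisimulation, polynomially many samples suffice if the noise is independent across time, or if the learner can reset to earlier observations. The online case with correlated noise has remained open. We answer it negatively. We define an open-loop metric between machines with different state spaces. Its triangle inequality lets us recursively build false abstractions that imitate a true one while sharing a small controllable memory. We obtain Ex-BMDPs with two actions in which the number of controllable states, the horizon and $\log|\Phi|$ are at most $N$, yet every algorithm needs $\exp(\exp(\Omega(\sqrt{\log N})))$ episodes to see a single reward. This holds even when the latent dynamics are known. It rules out polynomial and quasi-polynomial sample complexity, and separates online access from reset access within Ex-BMDPs.

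## 1 Introduction

A bisimulation merges states that have the same rewards and the same transition probabilities into merged states [2]. Bisimulation metrics measure how far two states are from being mergeable [3], and they are widely used to train representations that discard irrelevant parts of an observation [4]. Efroni et al. [5] introduced the Ex-BMDP to study this task. In an Ex-BMDP, each observation encodes an *endogenous* state, which the agent controls and which takes at most $S$ values, together with an *exogenous* state that evolves on its own. The aim is a sample complexity polynomial in $S$, the number of actions, the horizon $H$ and the logarithm of the size of a function class.

Suppose the learner's class $\Phi$ of abstractions contains a bisimulation. Once the abstract model is known, this gives a value class of size $|\Phi|$ containing $Q^*$. Every known polynomial guarantee needs something more:

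- Jiang et al. [6] cover noise that is independent across time.
- Efroni et al. [5] need nearly deterministic endogenous dynamics and realizable inverse dynamics.
- Xie et al. [7] show that Ex-BMDPs have small coverability, but their algorithm needs Bellman completeness. Amortila et al. [8] replace completeness by realizable density ratios.
- Mhammedi, Foster and Rakhlin [9] need only $Q^*$-realizability, but their learner resets to previously seen observations.

Existing lower bounds do not show that any such addition is necessary. Modi et al. [10, Proposition B.1] prove that selecting a bisimulation can take exponentially many episodes, and [5] cites this against bisimulation methods. However, their instance is a complete tree whose nodes are all controllable, so the bound is at most linear in $S$. Other hardness results concern offline data [11, 12], assume only a policy class [13, 14], or use exponentially many actions [15]. To our knowledge, no super-polynomial lower bound was known for online learning of Ex-BMDPs with a realizable value function.

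The obstacle is that a candidate abstraction can be tested: its labels must follow the abstract model. A hard instance therefore needs exponentially many false candidates that react to actions as a true state would, although the environment can remember only $\log S$ bits about past actions. Two questions follow.

*Q1. Can many false abstractions, sharing one small controllable memory, imitate a true abstraction whose goal none of them can reach?*

*Q2. Does a realizable bisimulation make online RL in Ex-BMDPs sample-efficient?*

For Q1, we use a total variation distance that resembles the generalized bisimulation metric (GBSM) of Tao, Xu and You [1]. They compare systems with different state spaces through couplings, and split the distance along intermediate systems by a triangle inequality. Our distance takes the maximum over actions outside the coupling. This open-loop metric also obeys the triangle inequality, but can be tiny when the GBSM is close to one. We construct a pair of machines with this gap and amplify it recursively. For Q2, we embed the pair in an Ex-BMDP and prove that $\exp(\exp(\Omega(\sqrt{\log N})))$ episodes are necessary (Theorem 4.2). The result concerns classes that contain a bisimulation or $Q^*$. It does not cover classes that decode the entire endogenous state (see Section 6).

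## 2 Background

**Exogenous Block MDP** An episode has layers $t=0,\dots,H$. The endogenous state $s_t$ takes at most $S$ values per layer and follows a kernel $\mathbb P_t(\cdot\mid s_{t-1},a_t)$. The exogenous state follows an uncontrolled Markov chain, and the two components start and move independently. The learner sees an observation $x_t$ emitted from the two states, and $x_t$ determines both through an unknown map [5]. In our instances the emission is deterministic, and the only reward is a terminal reward $R(s_H)\in\{0,1\}$. An online algorithm plays whole episodes. It may be randomized and may use everything it has seen.

**Bisimulation** A map $\phi$ from observations to the states of an MDP $\bar{\mathcal M}=(\bar{\mathbb P},\bar R)$ is a *bisimulation onto* $\bar{\mathcal M}$ if the reward equals $\bar R(\phi(x_H))$ and, for every reachable $x_{t-1}$ and every $a_t$,
$$\phi(x_t)\mid x_{t-1},a_t\ \sim\ \bar{\mathbb P}_t(\cdot\mid\phi(x_{t-1}),a_t).$$
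Backward induction then gives $Q^*=\bar Q^*\circ\phi$.

**Generalized Bisimulation Metric** Let $W_1(P,P';c)$ be the least expected cost $c$ over couplings of $P$ and $P'$. For two discounted MDPs with a common action set, the GBSM [1] solves
$$d(s,s')=\max_a\big\{|R_1(s,a)-R_2(s',a)|+\gamma W_1\big(\mathbb P_1(\cdot\mid s,a),\mathbb P_2(\cdot\mid s',a);d\big)\big\}.$$
It is symmetric, obeys a triangle inequality across three MDPs, and bounds $|V_1^*(s)-V_2^*(s')|$.

## 3 Open-Loop Bisimulation Metric

Fix an integer $B\ge4$, and let $A=2B^5$ and $\mathcal A=\{0,\dots,A-1\}$.

A *machine* of length $T$ has finitely many states and a random initial state. At step $t=1,\dots,T$ it reads an action $a_t\in\mathcal A$ and a *coin* $c_t\in\{0,1\}$, and moves according to a time-dependent Markov kernel. Each state carries a *label*. The final label $\ell_T$ is a bit, and the machine *wins* if $\ell_T=1$. The final state also carries a bit $\lambda$, the *flag*. The *input* is $\omega=(a_t,c_t)_{t\le T}$, and the *output* is $(\ell_0,\dots,\ell_T,\lambda)$. We write $\mathsf M(\omega)$ for the law of the output of a machine $\mathsf M$.

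**Definition 3.1 (Open-loop metric).** For a nonempty set $\mathcal C\subseteq\{0,1\}^T$ of coin sequences, let
$$d_{\mathcal C}(\mathsf M_1,\mathsf M_2)=\max_{\omega\in\mathcal A^T\times\mathcal C}W_1\big(\mathsf M_1(\omega),\mathsf M_2(\omega);\mathbf 1_{\neq}\big),\qquad \rho(\mathcal C)=1-2^{-T}|\mathcal C| .$$

With the cost $\mathbf 1_{\neq}$, the distance $W_1$ is total variation. Thus $d_{\mathcal C}$ relates to the GBSM as trajectory equivalence relates to bisimulation [16].

**Theorem 3.2 (Metric properties).** The distance $d_{\mathcal C}$ is symmetric and satisfies
$$d_{\mathcal C}(\mathsf M_1,\mathsf M_2)\le d_{\mathcal C}(\mathsf M_1,\mathsf M_3)+d_{\mathcal C}(\mathsf M_3,\mathsf M_2).$$
Moreover, let $O_k\sim\mathsf M_k(\omega)$ for some $\omega\in\mathcal A^T\times\mathcal C$, and let $Z$ be independent of $O_1,O_2$. For every function $\Psi$, the laws of $\Psi(Z,O_1)$ and $\Psi(Z,O_2)$ are within total variation $d_{\mathcal C}(\mathsf M_1,\mathsf M_2)$.

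*Proof.* Symmetry is immediate. For the triangle inequality, fix $\omega$ and glue the two optimal couplings along the output of $\mathsf M_3$, as in [1]. The outer outputs can differ only if one of the glued pairs differs. For the last claim, couple $O_1$ and $O_2$ optimally and use the same $Z$. ∎

We compare two kinds of machines.

**Definition 3.3 (Genuine and decoy machines).** A machine $\mathsf G$ is *genuine* if:

- **(G1)** From every reachable state, when the coin is uniformly random, the law of the next label depends only on the time, the current label and the action.
- **(G2)** $\ell_T\le\lambda$ always.

By (G1) its labels form an MDP, the *label MDP*, whose optimal winning probability we denote by $v(\mathsf G)$. The width $w(\mathsf G)$ is the largest number of states at any one time.

A machine $\mathsf D$ is a *decoy* if its state is a pair $(y_t,\xi)$ such that:

- **(D1)** The *seed* $\xi$ is drawn once at the start and determines the flag.
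- **(D2)** The *memory* $y_t$ starts at a fixed value and is a deterministic function of $(y_{t-1},a_t,c_t)$.

The width $w(\mathsf D)$ is the largest number of memory values at any one time. We write $\sigma(\mathsf D)=\Pr(\lambda=1)$.

The memory does not depend on the seed, so any number of decoys with independent seeds can share it. We want a close pair with $v(\mathsf G)$ near one and $\sigma(\mathsf D)$ extremely small. We start with a moderately small $\sigma$.

**Theorem 3.4 (Base pair).** There are a genuine machine $\mathsf G_0$ and a decoy $\mathsf D_0$ of length $B+1$ such that, with $\mathcal C_0=\{0,1\}^{B+1}$,
$$v(\mathsf G_0)\ge1-B^{-2},\quad \sigma(\mathsf D_0)\le\tfrac12B^{-2},\quad d_{\mathcal C_0}(\mathsf G_0,\mathsf D_0)\le B^{-3B},\quad w(\mathsf G_0)\le A^2,\quad w(\mathsf D_0)\le A.$$

*Proof.* Both machines ignore the coins. Put
$$p=\frac1{2B^3},\qquad \kappa=\frac{1-p}{pA}\le B^{-2},\qquad h(r)=\frac{1-(-\kappa)^r}{1+\kappa}.$$
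Then $h(0)=0$, and $h(r)\in[0,1]$ for all integers $r\ge0$.

*The decoy.* The seed contains uniform *pointers* $u_1,\dots,u_B\in\mathcal A$ and Bernoulli$(p)$ bits $g_1,\dots,g_B$, all independent. It also contains a flag with $\Pr(\lambda=1\mid u,g)=h(\sum_tg_t)$. Define
$$o_0=1,\qquad o_t=\mathbf 1\{a_t=u_t\text{ or }g_t=1\}\quad(1\le t\le B).$$
For $t<B$, the label $\ell_t$ is $u_{t+1}$ if $o_t=1$, and a blank symbol otherwise. The last two labels are $\ell_B=o_B$ and $\ell_{B+1}=o_B\lambda$. The memory holds only the most recent of $a_1,\dots,a_B$, so $w(\mathsf D_0)\le A$. Since $h(0)=0$, we have $\sigma(\mathsf D_0)\le Bp=\frac12B^{-2}$.

*The genuine machine.* It produces $\ell_0,\dots,\ell_B$ by the same rules, drawing each $u_t$ and $g_t$ when it is first needed. It stores only its label and the running sum $r$ of the $g_t$. Hence $w(\mathsf G_0)\le(A+1)(B+1)\le A^2$. At the last step it draws the flag with
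$$\Pr(\lambda=1)=\begin{cases}h(r)&\text{if }o_B=0,\\ 1/(1+\kappa)&\text{if }o_B=1,\end{cases}$$
and sets $\ell_{B+1}=o_B\lambda$. The sum $r$ never affects a label, so (G1) holds, and (G2) is clear. Always playing the displayed pointer wins with probability $1/(1+\kappa)\ge1-B^{-2}$.

*The distance.* Fix the actions. The vector $(\ell_0,\dots,\ell_B,\sum_t g_t)$ has the same law in both machines. It therefore suffices to compare the conditional laws of $\lambda$ given $\ell_0,\dots,\ell_B$. They agree by construction when $o_B=0$.

Suppose that $o_B=1$ and that not all $o_t$ equal $1$. Then some index $t$ has $o_{t-1}=0$ and $o_t=1$. In the decoy, the conditioning constrains each pair $(u_j,g_j)$ separately: it fixes $o_j$, and it fixes $u_j$ when $o_{j-1}=1$. The pairs thus remain independent. At our index $t$ the pointer was not displayed, so
$$\mathbb E\big[(-\kappa)^{g_t}\mid \ell_0,\dots,\ell_B\big]=\frac{(1-p)/A-\kappa p}{(1-p)/A+p}=0.$$
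By independence, $(-\kappa)^{\sum_jg_j}$ has conditional mean zero. The decoy's flag is then $1$ with conditional probability $1/(1+\kappa)$, as in $\mathsf G_0$.

The only remaining case is $o_1=\dots=o_B=1$, which has probability at most $(p+1/A)^B\le B^{-3B}$. ∎

The next theorem roughly squares $\sigma$, while multiplying the widths by only $\mathrm{poly}(B)$.

**Theorem 3.5 (Amplification).** Let $\mathsf G$ be genuine and $\mathsf D$ a decoy, both of length $T$, with $v(\mathsf G)\ge1-B^{-2}$. For every nonempty $\mathcal C\subseteq\{0,1\}^T$ there are a genuine $\mathsf G'$, a decoy $\mathsf D'$ and a coin set $\mathcal C'$, all of length $B(T+2)$, such that
$$v(\mathsf G')\ge1-B^{-2},\qquad \sigma(\mathsf D')\le B^2\sigma(\mathsf D)^2,$$
$$d_{\mathcal C'}(\mathsf G',\mathsf D')\le B\,d_{\mathcal C}(\mathsf G,\mathsf D),\qquad \rho(\mathcal C')\le B\rho(\mathcal C)+B^22^{-B},$$
$$w(\mathsf G')\le18\max\{w(\mathsf G),2A\},\qquad w(\mathsf D')\le A^3w(\mathsf D).$$

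*Proof.* We first define a family of intermediate machines, and then derive $\mathsf G'$ and $\mathsf D'$ from its two extreme members.

*Step 1: the intermediate machines.* For $\mathsf M_1,\dots,\mathsf M_B\in\{\mathsf G,\mathsf D\}$, the machine $\mathrm{Amp}(\mathsf M_1,\dots,\mathsf M_B)$ keeps a *score* $q\in\{0,1,2\}$, initially $2$, and has one *pass* available. It runs $B$ blocks. Block $b$ uses an independent uniform *key* $k_b\in\{1,\dots,A-1\}$ and an independent bit $e_b\sim\text{Bernoulli}(1/(A-1))$. Each block has three phases.

1. **Inner run** ($T$ steps). If $q=2$, run a fresh copy of $\mathsf M_b$, display its labels, and let $\lambda_b$ be its flag. If $q<2$, display blanks and let $\lambda_b$ be an independent Bernoulli$(\sigma(\mathsf D))$ bit.
2. **Reveal** (one step). Display $k_b$ if $q=2$ and the inner run was won. Otherwise display a blank.
3. **Bet** (one step, with action $a$ and coin $c$). If $a=0$ and the pass is available, spend it and leave $q$ unchanged. Otherwise let the *guess* be $\max\{a,1\}$, and proceed as follows.
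   - If $c=1$, the block is an *audit*. Set $q\leftarrow\min\{q+1,2\}$ if $\lambda_b=1$ and the guess equals $k_b$. Otherwise set $q\leftarrow0$.
   - If $c=0$, set $q\leftarrow0$ if $\lambda_b=e_b=1$. Otherwise leave $q$ unchanged.

The betting step also initializes the next block. The label consists of the score, the availability of the pass, and the display. The final label is $\mathbf 1\{q=2\}$, and the flag is $\mathbf 1\{\sum_b\lambda_b\ge2\}$.

Let $\mathcal C'$ contain the coin sequences in which the coins of every inner run lie in $\mathcal C$ and at least three betting coins equal $1$. Then
$$\rho(\mathcal C')\le B\rho(\mathcal C)+\Big(1+B+\tbinom B2\Big)2^{-B}\le B\rho(\mathcal C)+B^22^{-B}.$$
On $\mathcal C'$ there are at least two audits, since only one block can be passed. If the final score is $2$, the last two audits both succeeded, and each of them required $\lambda_b=1$. Hence
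$$\text{on }\mathcal C',\text{ a win implies that the flag is }1.\tag{1}$$

*Step 2: the genuine machine.* Let $\mathsf G'$ be $\mathrm{Amp}(\mathsf G,\dots,\mathsf G)$, with the flag raised to $1$ whenever it wins. This gives (G2), and by (1) it changes nothing on $\mathcal C'$.

The machine draws each random variable when it is first needed. It stores the score, the availability of the pass, and $\min\{\sum_b\lambda_b,2\}$ over the completed blocks. It also stores either the inner state or, after the reveal, the display and the inner flag. This gives the bound on $w(\mathsf G')$.

Property (G1) is inherited from $\mathsf G$ during inner runs. It is clear for reveals and passes. For a guess there are three cases, which the label distinguishes.

- If $q<2$, then $\lambda_b$, $k_b$ and $e_b$ are all fresh.
- If $q=2$ and the key is displayed, then $\lambda_b=1$ by (G2) for $\mathsf G$. The key is part of the label, and $e_b$ is fresh.
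- If $q=2$ and no key is displayed, then $\lambda_b$ is hidden in the state, while $k_b$ and $e_b$ are fresh. The score stays at $2$ with probability
$$\frac12\cdot\frac{\lambda_b}{A-1}+\frac12\Big(1-\frac{\lambda_b}{A-1}\Big)=\frac12,$$
and otherwise drops to $0$. This law does not depend on $\lambda_b$.

Thus $\mathsf G'$ is genuine.

Consider the policy that plays each inner run optimally, bets the key when it is displayed, and otherwise plays $0$. It loses only if two inner runs are lost, or if some block has betting coin $0$ and $e_b=1$. Each inner run is lost with conditional probability at most $B^{-2}$, so
$$1-v(\mathsf G')\le\tbinom B2B^{-4}+\frac{B}{2(A-1)}\le B^{-2}.$$

*Step 3: the decoy.* The seed of $\mathsf D'$ consists of independent seeds $\xi_1,\dots,\xi_B$ of $\mathsf D$, together with all $k_b$ and $e_b$. It takes $\lambda_b$ to be the flag of $\xi_b$ in every block. When $q<2$, this flag is Bernoulli$(\sigma(\mathsf D))$ and independent of the past, and nothing else about $\xi_b$ is used. So $\mathsf D'$ has the same output law as $\mathrm{Amp}(\mathsf D,\dots,\mathsf D)$. Its flag depends only on its seed, and $\sigma(\mathsf D')\le\binom B2\sigma(\mathsf D)^2$.

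The memory of $\mathsf D'$ holds:

- the memory of $\mathsf D$ for the current block;
- the index of the passed block, if any;
- the indices and guesses of the last two audits, or of all audits if there have been fewer.

All of this is updated from the input alone. It takes at most $w(\mathsf D)(B+1)(BA)^2\le A^3w(\mathsf D)$ values.

It remains to check that the memory and the seed determine the score, since they then determine the label. If there have been fewer than two audits, they determine every update so far. Otherwise they determine every update from the second-to-last audit onward. If one of these updates sets $q\leftarrow0$, the current score does not depend on anything earlier. If none does, the two successful audits bring any earlier score to $2$. Hence $\mathsf D'$ is a decoy.

*Step 4: the distance.* Let $\mathsf H_b$ be the intermediate machine that uses $\mathsf D$ in the first $b$ blocks and $\mathsf G$ in the others. Fix an input with coins in $\mathcal C'$, and sample the outputs of all $B$ inner machines independently in advance, whether or not they are used. The outputs of $\mathsf H_{b-1}$ and $\mathsf H_b$ are then the same function of the $b$-th inner output and of independent randomness. Theorem 3.2 gives
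$$d_{\mathcal C'}(\mathsf G',\mathsf D')=d_{\mathcal C'}(\mathsf H_0,\mathsf H_B)\le\sum_{b=1}^Bd_{\mathcal C'}(\mathsf H_{b-1},\mathsf H_b)\le B\,d_{\mathcal C}(\mathsf G,\mathsf D).\qquad∎$$

Step 4 resembles the intermediate-MDP argument of [1], and is known in cryptography as a hybrid argument [17]. A different recursive lock, for policy learning with resets, appears in [14].

**Corollary 3.6 (Iterated pair).** Let $L\ge8$ be an integer and $B=2^L$. There are a genuine $\mathsf G$, a decoy $\mathsf D$ and a coin set $\mathcal C$, of length $T\le2^{(L+1)^2}$, with
$$v(\mathsf G)\ge1-B^{-2},\quad \sigma(\mathsf D)\le2^{-B},\quad d_{\mathcal C}(\mathsf G,\mathsf D)\le2^{-B},\quad \rho(\mathcal C)\le B^{L+2}2^{-B},\quad w(\mathsf G)\,w(\mathsf D)\le A^{4L+3}.$$

*Proof Sketch.* Apply Theorem 3.5 to the base pair $L$ times. (See Appendix A for the complete proof.) ∎

This answers Q1. By (1), even a policy that knows the seed wins $\mathsf D$ with probability at most $\sigma(\mathsf D)+\rho(\mathcal C)$. The two optimal values therefore differ by almost one, and any distance that bounds value differences, as the GBSM does, is almost one. The open-loop distance is at most $2^{-B}$.

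## 4 Application to Exogenous Block MDPs

### 4.1 From a Close Pair to a Hard Family

A learner can expose one decoy by following that decoy's pointers. It cannot follow many decoys at once, because they all receive the same action. For most candidates its play is effectively open-loop, as the next theorem makes precise.

**Theorem 4.1 (Reduction).** Let $\mathsf G$ be genuine and $\mathsf D$ a decoy, both of length $T$. Let $\mathcal C$ be a nonempty coin set and $J$ a positive integer. There are a class $\Phi$ of $J$ abstractions and a finite family of Ex-BMDPs with the following properties.

1. The members have action set $\mathcal A$, horizon $T$ and $S\le w(\mathsf G)w(\mathsf D)$. They differ only in their emission maps.
2. In each member, some $\phi\in\Phi$ is a bisimulation onto the label MDP of $\mathsf G$, and the optimal value is $v(\mathsf G)$.
3. For every online algorithm and every $n$, there is a member in which the probability of receiving any reward in $n$ episodes is at most
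$$n\Big(\rho(\mathcal C)+\sigma(\mathsf D)+2d_{\mathcal C}(\mathsf G,\mathsf D)+\sqrt{(2A)^T/J}\Big)+\frac{n^2}{J}.$$

*Proof. Step 1: the family.* The endogenous state $s_t$ consists of the state of $\mathsf G$ and the memory $y_t$ of $\mathsf D$. At each step a fresh fair coin is drawn, and both components read the action and that same coin. The reward is the final label of $\mathsf G$.

The exogenous state is drawn at the start of the episode and then stays constant. It consists of independent seeds $\xi^1,\dots,\xi^J$ of $\mathsf D$ and an independent uniform *nonce* $z\in[J]$.

Fix an injection $\iota$ from the tuples $(s_t,\xi^1,\dots,\xi^J)$ into $\mathbb Z_K$, for a large enough $K$. The family is indexed by $i\in[J]$ and a table $F:[J]\times\{0,\dots,T\}\to\mathbb Z_K$. Member $(i,F)$ emits
$$x_t=\big(t,\ y_t,\ \ell^1_t,\dots,\ell^J_t,\ z,\ F(z,t)+\iota(s_t,\xi^1,\dots,\xi^J)\big).$$
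Here $\ell_t^i$ is the label of $\mathsf G$, and for $j\ne i$, $\ell^j_t$ is the label of $\mathsf D$ in state $(y_t,\xi^j)$. Given $F$, the observation determines both latent states, so this is an Ex-BMDP. Hiding latent states behind a random encoding is a standard device [11–13].

Let $\phi_j(x_t)=\ell_t^j$ and $\Phi=\{\phi_1,\dots,\phi_J\}$. By (G1), $\phi_i$ is a bisimulation onto the label MDP. This proves items 1 and 2.

*Step 2: removing the encoding.* Draw $F$ uniformly at random. Until a nonce repeats, the last coordinates of the observations are uniform and independent of everything else. A nonce repeats within $n$ episodes with probability at most $n^2/J$.

Up to this error, the learner can generate the nonces and last coordinates itself. If we show it each coin after the corresponding action, it can also compute $y_t$. It thus suffices to study the experiment $\mathbb P_i$ in which a learner sees only coins, labels and rewards. Let $\mathbb P_0$ be the experiment in which all $J$ label sequences come from decoys and the reward is always $0$.

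*Step 3: the likelihood ratio.* For an input $\omega$, let $\mu_\omega$ and $\nu_\omega$ be the laws of the label sequence $\ell=(\ell_0,\dots,\ell_T)$ of $\mathsf D$ and of $\mathsf G$, respectively. On the support of $\mu_\omega$, define
$$f_\omega(\ell)=\Big(1-\frac{\nu_\omega(\ell)\,\mathbf 1\{\ell_T=0\}}{\mu_\omega(\ell)}\Big)_+\in[0,1],\qquad m(\omega)=\mathbb E_{\mu_\omega}f_\omega .$$
Write $d=d_{\mathcal C}(\mathsf G,\mathsf D)$. If the coins of $\omega$ lie in $\mathcal C$, then (G2) gives $\nu_\omega(\ell_T=1)\le\Pr_{\mathsf G(\omega)}(\lambda=1)\le\sigma(\mathsf D)+d$. For such $\omega$,
$$m(\omega)\le\sum_\ell\big(\mu_\omega(\ell)-\nu_\omega(\ell)\big)_++\nu_\omega(\ell_T=1)\le\sigma(\mathsf D)+2d.\tag{2}$$

Let $\tau$ be an $n$-episode transcript in the support of $\mathbb P_0$, with input $\omega^k$ and label sequences $\ell^{k,1},\dots,\ell^{k,J}$ in episode $k$. Under either experiment, its probability is a product of factors for the learner, the coins, the label sequences and the rewards. Only the factors for coordinate $i$ and for the rewards differ. Hence
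$$\mathbb P_i(\tau)=\mathbb P_0(\tau)\prod_{k=1}^n\frac{\nu_{\omega^k}(\ell^{k,i})\,\mathbf 1\{\ell^{k,i}_T=0\}}{\mu_{\omega^k}(\ell^{k,i})}\ \ge\ \mathbb P_0(\tau)\Big(1-\sum_{k=1}^nf_{\omega^k}(\ell^{k,i})\Big).$$
None of these transcripts contains a reward. Summing over $\tau$ and averaging over $i$ gives
$$\frac1J\sum_{i=1}^J\mathbb P_i(\text{some reward})\le\sum_{k=1}^n\mathbb E_0\Big[\frac1J\sum_{i=1}^Jf_{\omega^k}(\ell^{k,i})\Big].\tag{3}$$

*Step 4: removing adaptivity.* Fix an episode $k$ of $\mathbb P_0$. For each fixed input $\omega$, let $\ell^i(\omega)$ be the labels that this episode's seed $\xi^i$ would produce on $\omega$, and put
$$\Delta(\omega)=\frac1J\sum_{i=1}^Jf_\omega(\ell^i(\omega))-m(\omega).$$
The seeds are independent, so $\mathbb E_0\Delta(\omega)^2\le1/J$. There are $(2A)^T$ inputs. However $\omega^k$ depends on the seeds,
$$\mathbb E_0|\Delta(\omega^k)|\le\Big(\sum_\omega\mathbb E_0\Delta(\omega)^2\Big)^{1/2}\le\sqrt{(2A)^T/J}.$$
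The coins of $\omega^k$ are uniform, so (2) gives $\mathbb E_0\,m(\omega^k)\le\rho(\mathcal C)+\sigma(\mathsf D)+2d$. Substituting both bounds in (3) and adding $n^2/J$ proves the bound of item 3 on average over $(i,F)$, and hence for some member. ∎

### 4.2 The Lower Bound

**Theorem 4.2 (A bisimulation is not enough).** Let $L\ge8$ be an integer and $N=2^{25L^2}$. There are an MDP $\bar{\mathcal M}$, a class $\Phi$ of abstractions and a finite family of Ex-BMDPs with two actions such that:

1. $S$, $H$ and $\log_2|\Phi|$ are at most $N$, and the members differ only in their emission maps.
2. In each member, some $\phi\in\Phi$ is a bisimulation onto $\bar{\mathcal M}$, and the optimal value is at least $0.99$.
3. For every online algorithm there is a member in which, with probability at least $1-2^{-47}$, the algorithm receives no reward during its first $n_L$ episodes, where
$$n_L=2^{2^{L-1}}=\exp\Big(\exp\big(\Omega(\sqrt{\log N})\big)\Big).$$

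*Proof.* Apply Theorem 4.1 to the pair of Corollary 3.6, with $J=(2A)^T4^B$ and $n=n_L=2^{B/2}$. The optimal value is at least $1-B^{-2}\ge0.99$. The probability of a reward is at most
$$2^{B/2}\big(B^{L+2}+4\big)2^{-B}+2^{-B}\le\big(2^{L^2+2L}+5\big)2^{-B/2}\le2^{(L+1)^2-2^{L-1}}\le2^{-47}.$$
Appendix B reduces the action set to two actions and checks the size bounds. ∎

Since $n_L$ eventually exceeds $\exp((\log N)^C)$ for every constant $C$, the answer to Q2 is no, even if quasi-polynomial sample complexity is accepted.

## 5 Extensions to Other Learning Goals and Access Models

**Corollary 5.1 (Policy learning and abstraction selection).** Consider an algorithm that uses fewer than $n_L$ episodes on the family of Theorem 4.2. In some member, it outputs a $\frac12$-optimal policy with probability at most $2^{-45}$. The same holds for outputting a bisimulation onto $\bar{\mathcal M}$.

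*Proof.* Run the output policy for one more episode. A $\frac12$-optimal policy receives a reward with probability at least $0.49$, so Theorem 4.2 bounds the success probability by $2^{-47}/0.49\le2^{-45}$. A bisimulation onto the known MDP $\bar{\mathcal M}$ yields an optimal policy, which gives the second claim. ∎

**Corollary 5.2 (Separations under value realizability).** Consider Ex-BMDPs together with a finite class $\mathcal Q$ containing $Q^*$. No online algorithm finds a $\frac12$-optimal policy with probability $\frac12$ using a number of episodes that is quasi-polynomial in $S$, $H$, the number of actions and $\log|\mathcal Q|$. Polynomially many samples do suffice if resets to previously seen observations are allowed, or if the exogenous states are independent across layers.

*Proof.* For the lower bound, take $\mathcal Q=\{\bar Q^*\circ\phi:\phi\in\Phi\}$ in Corollary 5.1.

The upper bounds are known. The coverability of an Ex-BMDP is at most $S$ times the number of actions [7]. With resets and $Q^*\in\mathcal Q$, the algorithm of [9, Section 3] finds an $\varepsilon$-optimal policy with probability $1-\delta$. Its number of samples is polynomial in the coverability, $H$, $1/\varepsilon$ and $\log(|\mathcal Q|/\delta)$. With independent exogenous states, the model is a block MDP with $S$ latent states per layer, so its Bellman rank is at most $S$. The online algorithm of [6] is then polynomial in $S$, the number of actions, $H$, $1/\varepsilon$ and $\log(|\mathcal Q|/\delta)$. ∎

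In particular, the completeness assumption of [7], the density-ratio assumption of [8] and the resets of [9] cannot simply be dropped, even within Ex-BMDPs.

## 6 Conclusion

**Application and limitation** The lower bound applies to every online method whose only representational guarantee is that its class contains a bisimulation or $Q^*$, whatever its loss function or exploration rule. Two questions remain unresolved here. First, the true abstraction in our instances omits the decoys' memory and the genuine machine's hidden counters. We therefore prove nothing about the stronger assumption that $\Phi$ contains a decoder of the entire endogenous state. Second, our bound exceeds every quasi-polynomial but is not exponential in a power of $N$, and we do not determine the exact rate.

**Discussion** The GBSM lets the action depend on the coupled states, which is why it controls optimal values. A learner facing many candidate abstractions must choose one action for all of them, so what it can detect about most of them is governed by the open-loop metric. Both metrics obey a triangle inequality across different state spaces. Using that inequality recursively, we drove them apart within a small controllable state space, and showed that a realizable bisimulation does not make exogenous noise tractable.

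## Appendix A: Proof of Corollary 3.6

Let $(\mathsf G_r,\mathsf D_r,\mathcal C_r)$ be the result of applying Theorem 3.5 to the base pair $r$ times. Write $T_r$, $\sigma_r$, $d_r$ and $\rho_r$ for its parameters. The hypothesis $v(\mathsf G_r)\ge1-B^{-2}$ is preserved at every step. We take $r=L$.

- **Length.** We have $T_0\le2B$ and $T_{r+1}=B(T_r+2)\le2BT_r$. Hence $T_L\le(2B)^{L+1}=2^{(L+1)^2}$.
- **Flag probability.** We have $B^2\sigma_0\le\frac12$ and $B^2\sigma_{r+1}\le(B^2\sigma_r)^2$. Hence $\sigma_L\le2^{-2^L}=2^{-B}$.
- **Distance.** Since $L\le B$, we have $d_L\le B^{L-3B}\le2^{-B}$.
- **Excluded coins.** Since $\rho_0=0$, we have $\rho_L\le B^22^{-B}\sum_{r<L}B^r\le B^{L+2}2^{-B}$.
- **Widths.** We have $w(\mathsf G_L)\le18^LA^2\le A^{L+2}$ and $w(\mathsf D_L)\le A^{3L+1}$. ∎

## Appendix B: Two Actions and the Size Bounds in Theorem 4.2

Since $B=2^L$, we have $A=2^{5L+1}$. Replace each step by $5L+1$ steps in which the learner spells its action in binary. Append the bits spelled so far to the endogenous state, to the observation and to the value of every $\phi_j$. When the last bit arrives, perform the original transition and clear the prefix. Let $\bar{\mathcal M}$ be the label MDP transformed in the same way.

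The result is again an Ex-BMDP with the same optimal value, and $\phi_i$ is a bisimulation onto $\bar{\mathcal M}$. Each intermediate observation is determined by the previous observation and the learner's own bits. An algorithm for the binary family therefore yields an algorithm for the original family with the same number of episodes and the same rewards. So the lower bound carries over.

For $L\ge8$, the sizes satisfy
$$\log_2S\le(5L+1)(4L+4)\le25L^2,$$
$$H\le(5L+1)\,2^{(L+1)^2}\le2^{2L^2},$$
$$\log_2|\Phi|=(5L+2)\,T+2B\le(5L+3)\,2^{(L+1)^2}\le2^{2L^2}.$$
Hence $S$, $H$ and $\log_2|\Phi|$ are all at most $N=2^{25L^2}$. Finally, $L=\frac15\sqrt{\log_2N}$, which gives the stated form of $n_L$. ∎
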